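# Terminal sliding mode control of a space manipulator: counterexamples and an elementary proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the main theorem of Giordano and Cenedese on quaternion-based adaptive terminal sliding mode control. That theorem is false as stated: neither the tracking error nor the gain estimation error has to vanish. A corrected version is proved by an elementary argument that needs no separation into reaching and sliding phases. It assumes the original uncertainty bound and a bounded reference velocity, and it applies to every global solution along which the feedback is defined almost everywhere. With the published boundary layer, the errors enter in finite time a ball whose radius is proportional to the layer width. Without the layer, they vanish in finite time from any initial state and gain, provided that the controller exponents satisfy one inequality. The published tuning meets this inequality, and a counterexample shows that it cannot be relaxed.

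## I. Introduction

A satellite that grasps an unknown object must control its base and its arm under large uncertainty. For this task, an adaptive non-singular terminal sliding mode controller (NTSMC) is designed in [1]. Its main result, Theorem 3, makes two claims: the tracking errors vanish in finite time, and the adaptive gains converge to the constants that bound the uncertainty.

The usual analysis of an NTSMC, which goes back to [2], first shows that a sliding surface is reached and then studies the motion on it. In [1] this requires two Lyapunov functions for reaching, separate theorems for translational and rotational sliding, and two quoted lemmas. The sign switch that prevents quaternion unwinding comes from [3]. In [3] and [4], controllers with a boundary layer are shown to bring the error to a neighborhood of zero, and a conclusion of the same kind is obtained in [5] for a different adaptive law.

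Another approach uses the integral of the sliding variable with respect to velocity as a Lyapunov function. It is standard in homogeneous finite-time design [6]–[8]. In [9] the related power integrator technique is applied to spacecraft attitude, to avoid the degeneracy of the NTSMC at zero velocity. The present proof borrows this integral, the usual quaternion potential (see [10]), and the device of taking the maximum of two Lyapunov functions [11].

To the best of our knowledge, no correction of [1] has appeared. The contributions of this paper are the following.

*i)* Both claims of [1, Theorem 3] are refuted (Proposition 1), so **that theorem cannot be proved at its printed strength**.

*ii)* Corrected statements are proved, for bounded reference velocities and for solutions in the sense of Section III. Theorem 1 gives exact finite-time convergence when the boundary layer is removed, under a condition on either the exponents or the gains. Theorem 2 gives practical convergence for the published controller. By Propositions 1 and 2, removal of the layer and the exponent condition are both necessary for exact convergence under all admissible disturbances.

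The simplification comes from one identity, $\dot U=W-Q$, which holds on and off the sliding surface and in all degrees of freedom. It replaces both sliding-phase theorems of [1]. The gains are handled through their monotonicity, with no Lyapunov term for the estimation error, and no stability lemma is quoted.

## II. Assumptions and notation

The system is a rigid base with an arm of $n$ joints. Its velocity is $\dot x=[v_b^T,\omega_b^T,\dot{\mathbf q}^T]^T\in\mathbb R^{6+n}$, expressed in the inertial frame, and $\rho=1+\|\dot x\|^2$. The three channels of $\omega_b$ are called *rotational* and the others *Euclidean*. The subscript $d$ marks the reference.

The vector $e$ stacks the base position error and the joint errors. The attitude error is $\mathbf q_b\otimes\mathbf q_{b,d}^{-1}=(\eta,\epsilon)\in\mathbb S^3$. We set $\sigma=1$ if $\eta\ge0$ and $\sigma=-1$ otherwise, and define

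$$
z=\begin{bmatrix}p_b-p_{b,d}\\ \sigma\epsilon\\ \mathbf q-\mathbf q_d\end{bmatrix},\qquad
z'=\begin{bmatrix}v_b-v_{b,d}\\ \sigma\dot\epsilon\\ \dot{\mathbf q}-\dot{\mathbf q}_d\end{bmatrix},\qquad
v=\dot x-\dot x_d .
$$

Thus $z=0$ means that $e=0$ and that the error quaternion is $(\pm1,0)$, the identity rotation.

**Assumption 1.** The lumped uncertainty $\delta$ satisfies $|\delta_i|\le k_i\rho$ for some unknown constants $k_i>0$.

**Assumption 2.** The reference velocity $\dot x_d$ is bounded and locally absolutely continuous.

Assumption 1 is the hypothesis of [1], with a non-strict inequality. Assumption 2 is not stated there.

Powers are componentwise and signed, $u^\alpha=|u|^\alpha\operatorname{sgn}u$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the solution, but not on time. Finally,

$$\langle f\rangle_t=\int_t^{t+1}f(\tau)\,d\tau .$$

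If $f\ge0$ is bounded and $\alpha>0$, then along any sequence of times $\langle f\rangle_t\to0$ if and only if $\langle f^\alpha\rangle_t\to0$. Indeed, both say that $f(t+\cdot)\to0$ in measure on $[0,1]$.

## III. Dynamical model

The plant is $\ddot x=M_0^{-1}(u_c-C_0)+\delta$, where $M_0$ and $C_0$ are the nominal inertia and Coriolis terms. With $\omega=\omega_b-\omega_{b,d}$, the attitude error obeys

$$
\dot\eta=-\tfrac12\epsilon^T\omega,\qquad
\dot\epsilon=\tfrac12(\eta\omega-\epsilon\times\omega)+\omega_{b,d}\times\epsilon. \tag{1}
$$

The exponents of [1] are written $a=q/p\in(1,2)$, $\beta=p_1/q_1\in(\frac12,1)$ and $\mu=p_2/q_2\in(0,1)$. The matrices $\Gamma,K_1,K_2$ are diagonal and positive definite. For a layer width $\Phi>0$, let

$$
y=\Gamma^{-1}v^a,\qquad s=y+z,\qquad \psi=\operatorname{sat}(s/\Phi),\qquad \Delta=s-\Phi\psi,
$$

$$
w_i=\frac{|v_i|^{a-1}}{\Gamma_i},\qquad \xi_i=w_i\Delta_i,\qquad
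h=\frac{K_1\xi}{\|\xi\|^2}\,\|\Delta\|^{2\beta},
$$

where $\operatorname{sat}$ clips each component to $[-1,1]$. On the Euclidean and rotational channels respectively, set

$$
b_i=\frac{\Gamma_i}{a}\,v_i^{2-a},\qquad
b_i=\frac{\Gamma_i}{a}\,\frac{|v_i|^{a-1}\,z_i'}{\max\{|v_i|^{2a-2},\Phi_0\}},
$$

with $\Phi_0>0$. The rotational entries satisfy $|b_i|\le\Gamma_i|z_i'|/(a\sqrt{\Phi_0})$.

The controller is $u_c=C_0+M_0(\ddot x_d-b-\rho\hat K\psi-h-K_2\Delta^\mu)$, with adaptive gain $\hat K=\operatorname{diag}(\hat k_i)$. The closed loop is

$$
\dot v=\delta-b-\rho\hat K\psi-h-K_2\Delta^\mu,\qquad
\dot{\hat k}_i=\phi\rho|\xi_i|, \tag{2}
$$

where $\phi>0$ and $\hat k_i(0)\ge0$.

For $\Phi_0=\Phi$ this is the law (27)–(29) of [1]. The constant factor $\Phi$ printed in its switching term has been absorbed into $\hat K$ and $\phi$. As the computations of [1] require, the power $a-1$ is read as unsigned, the feedforward uses $C_0$, and $K_1,K_2$ have size $6+n$.

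The case $\Phi=0$ is also considered. It means that $\Delta=s$ and $\psi_i=\operatorname{sgn}s_i$, with any value in $[-1,1]$ allowed at $s_i=0$. The constant $\Phi_0$ remains positive.

**Solutions.** A solution is a locally absolutely continuous trajectory of the plant state and the gains on $[0,\infty)$ such that, for almost every $t$, (2) holds and either $\xi\ne0$ or $\Delta=0$. Where $\Delta=0$, the formula for $h$ reads $0/0$. The theorems allow any value with $s_ih_i\ge0$ for all $i$ there, and the counterexamples use $h=0$. As in [1], the existence of solutions is not addressed.

## IV. Non-singular terminal SMC analysis

Assumptions 1 and 2 hold throughout this section, and a solution is fixed. Note that $s_i\psi_i$, $s_ih_i$ and $s_i\Delta_i^\mu$ are nonnegative, and that each $\hat k_i$ is nondecreasing.

### A. Boundedness of the errors

**Lemma 1.** *For every $\Phi\ge0$, the errors $z$ and $v$ are bounded.*

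*Proof.* On a Euclidean channel put $\zeta_i=s_i$, so that $\dot\zeta_i=aw_i(\dot v_i+b_i)$. On a rotational channel put $\zeta_i=y_i$, so that $\dot\zeta_i=aw_i\dot v_i$. In the latter case $|z_i|\le1$, and $|b_i|\le C\rho$ by (1).

In both cases, if $|\zeta_i|>2+\Phi$, then $s_i$ has the sign of $\zeta_i$ and $|\Delta_i|\ge1$. At such times (2) gives, for a constant $D$,

$$
\frac{d}{dt}|\zeta_i|\le aw_i\rho\,(D-\hat k_i)\le\frac a\phi\max\{D-\hat k_i,0\}\,\dot{\hat k}_i .
$$

The integral of the right side over $[0,\infty)$ is at most $aD^2/(2\phi)$, so $\zeta_i$ is bounded. This settles the rotational channels. On a Euclidean channel, $\dot z_i=v_i=(\Gamma_i(s_i-z_i))^{1/a}$, so $|z_i|$ decreases whenever it exceeds $\sup|s_i|$. Hence $z_i$ and $v_i$ are bounded. ∎

In particular, $\rho$, $\delta$, $s$ and the $w_i$ are bounded.

### B. Lyapunov functions

Define

$$
U=\tfrac12\|e\|^2+2(1-|\eta|),\qquad
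Q=\frac1{a+1}\sum_i\Big(\frac{|v_i|^{a+1}}{\Gamma_i}+a\Gamma_i^{1/a}|z_i|^{1+1/a}\Big),\qquad
W=Q+z^Tv .
$$

The functions $U$ and $Q$ do not depend on $\sigma$, so they are locally absolutely continuous in time. Moreover $\frac12\|z\|^2\le U\le2\|z\|^2$, and (1) gives, almost everywhere,

$$
\dot U=z^Tv=W-Q. \tag{3}
$$

Let $v^*=-(\Gamma z)^{1/a}$ be the velocity on the sliding surface. Direct integration shows that

$$
W=\sum_iW_i,\qquad W_i=\int_{v_i^*}^{v_i}\Big(\frac{u^a}{\Gamma_i}+z_i\Big)du .
$$

The integrand is increasing, vanishes at $v_i^*$ and equals $s_i$ at $v_i$. Hence $0\le W_i\le|s_i||v_i-v_i^*|$, and $W_i>0$ if $s_i\ne0$.

Put $r=Q^{1/(a+1)}$ and $m=(a+1)/(2a)<1$. Then

$$
\|v\|+\|v^*\|\le Cr,\qquad \|z\|+\|s\|\le Cr^a,\qquad
0\le W\le Cr\|s\|,\qquad \theta U^m\le Q/2, \tag{4}
$$

where $C$ and the fixed constant $\theta>0$ depend only on $n$, $a$ and $\Gamma$.

The function $W$ may jump when $\sigma$ switches, but only downward.

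**Lemma 2.** *For every $\Phi\ge0$, in integrated form over every bounded time interval,*

$$
\dot W\le s^T(\delta-\rho\hat K\psi-h)+Cr^2. \tag{5}
$$

*Proof.* The only term of $W$ that contains $\sigma$ is $\sigma g$, where $g=\epsilon^T\omega=-2\dot\eta$. The increasing functions $\chi_j(\eta)=\tanh(j+j^2\eta)$ tend pointwise to $\sigma$ as $j\to\infty$, and

$$
\frac d{dt}\big(\chi_j(\eta)g\big)=-\tfrac12\chi_j'(\eta)g^2+\chi_j(\eta)\dot g\le\chi_j(\eta)\dot g .
$$

By dominated convergence, the increment of $\sigma g$ over an interval is at most the integral of $\sigma\dot g$. For an upper bound, $W$ may therefore be differentiated with $\sigma$ held fixed:

$$
\dot W\le s^T\dot v+(v-v^*)^Tz'.
$$

Since $r$ is bounded, (1) and (4) give $\|z'\|\le Cr$ and $\|b\|\le Cr^{2-a}$. Thus $|(v-v^*)^Tz'|+|s^Tb|\le Cr^2$. Substituting (2) and dropping $-s^TK_2\Delta^\mu\le0$ yields (5). ∎

Two lower bounds on $s^Th$ are needed. If $\Delta\neq0$, then

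$$s^Th\ge c\,\|\Delta\|^{2\beta}\,\frac{\sum_i|s_i||\xi_i|}{\|\xi\|^2}.$$

Now $|\xi_i|\le C\|v\|^{a-1}|s_i|$, and $|s_i|\ge\Phi$ whenever $\xi_i\ne0$. These two facts give, respectively,

$$
\|\Delta\|^{2\beta}\le C\|v\|^{a-1}\,s^Th,\qquad
\Phi\|\Delta\|^{2\beta}\le C\|\xi\|\,s^Th. \tag{6}
$$

Both inequalities also hold when $\Delta=0$.

**Lemma 3.** *For every $\Phi\ge0$, $\langle s^Th\rangle_t$ is bounded, and $\langle\|\xi\|\rangle_t\to0$ as $t\to\infty$.*

*Proof.* Since $W$ is bounded and $s_i\psi_i\ge|\Delta_i|$, integrating (5) over $[t,t+1]$ gives

$$
\sum_i\hat k_i(t)\langle|\Delta_i|\rangle_t+\langle s^Th\rangle_t\le C .
$$

If $\hat k_i\to\infty$, then $\langle|\Delta_i|\rangle_t\to0$, and hence $\langle|\xi_i|\rangle_t\to0$. If $\hat k_i$ is bounded, then $|\xi_i|$ is integrable on $[0,\infty)$ by (2), with the same conclusion. ∎

### C. Convergence of the closed loop

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\Phi=0$. Consider any solution of (2), and suppose that one of the following holds:*

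- *(E) $2\beta<2-1/a$;*
- *(G) at some time $t_0$, $\hat k_i(t_0)>k_i$ for all $i$.*

*Then, from some finite time on, $e=0$, $v=0$, the error quaternion equals $(\pm1,0)$, and $\hat K$ is constant.*

*Proof. Step 1: $\liminf_{t\to\infty}r=0$.* Since $\Delta=s$, we have $|s_iv_i|=\Gamma_i|v_i|^{2-a}|\xi_i|\le C|\xi_i|$. Write (3) as $\dot U=s^Tv-y^Tv$. Lemma 3 then gives

$$
\langle y^Tv\rangle_t=U(t)-U(t+1)+o(1).
$$

Because $U\ge0$, the left side cannot stay above a positive constant for all large $t$. As $y^Tv\ge c\|v\|^{a+1}$, it follows that $\langle\|v\|\rangle_t\to0$ along some sequence $t\to\infty$. Along this sequence, (6) and the Cauchy–Schwarz inequality give

$$
\langle\|s\|^\beta\rangle_t^2\le C\langle\|v\|^{a-1}\rangle_t\,\langle s^Th\rangle_t\to0 .
$$

Since $z=s-y$, also $\langle Q\rangle_t\to0$ along the sequence.

*Step 2: once $r$ is small, it vanishes in finite time.* Under (G), only times $t\ge t_0$ are considered. Let

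$$L=\max\{W,\theta U^m\}.$$

By (4), $L\le CQ$. Conversely, $Q=W-z^Tv\le L+CL^{a/(a+1)}Q^{1/(a+1)}$. Hence

$$
cQ\le L\le CQ. \tag{7}
$$

Suppose that $0<r<r_0$, with $r_0$ small. Then $\|\epsilon\|<1$, so $\sigma$ does not switch and $L$ is locally absolutely continuous. Almost everywhere, $\dot L$ is the derivative of a term that attains the maximum.

If $L=\theta U^m$, then $W\le Q/2$, so $\dot U\le-Q/2$ by (3). Since $U\le Cr^{2a}$ and $m<1$,

$$\dot L\le-c\,U^{m-1}Q\le-cr^2 .$$

If $L=W$, then (4) and (7) give $\|s\|\ge cr^a$. Hence (5) and (6) yield

$$
\dot L\le
\begin{cases}
-cr^{2a\beta-a+1}+Cr^a+Cr^2 & \text{under (E)},\\
-cr^a+Cr^2 & \text{under (G)}.
\end{cases}
$$

Condition (E) says exactly that $2a\beta-a+1<a$, and $a<2$. In both lines the negative term therefore has the lowest exponent, and $\dot L\le-r^2$ if $r_0$ is small enough.

Thus $\dot L\le-cL^{2/(a+1)}$ while $0<r<r_0$. Equivalently, $L^{(a-1)/(a+1)}$ decreases at a rate bounded away from zero.

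By Step 1, there is a time at which $L<cr_0^{a+1}$, with $c$ as in (7). From then on $L$ cannot increase, and (7) prevents the continuous function $r$ from reaching $r_0$. So $L$ reaches zero in finite time and stays there. Then $z=v=\xi=0$, and $\hat K$ is constant. ∎

The tuning of [1] has $a=11/9$ and $\beta=5/9$. It satisfies (E), because $10/9<13/11$. Condition (G) is a uniform version of the gain inequality that [1] assumes inside its proof.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\Phi>0$. There is a constant $c_0$, depending only on $n$, $a$ and $\Gamma$, such that every solution of (2) satisfies $\|z\|\le c_0\Phi$ from some finite time on. If $c_0\Phi<1$, then $\hat K$ converges to a finite limit.*

*Proof.* By (6) and Lemma 3,

$$\Phi\langle\|\Delta\|^\beta\rangle_t^2\le C\langle\|\xi\|\rangle_t\langle s^Th\rangle_t\to0.$$

By (3), (4), Young's inequality and $|s_i|\le\Phi+|\Delta_i|$,

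$$
\dot U\le Cr\|s\|-Q\le C\|s\|^{2m}-Q/2\le c_1\big(\Phi^{2m}+\|\Delta\|^{2m}\big)-\theta U^m,
$$

where $c_1$ depends only on $n$, $a$ and $\Gamma$. Set $\ell=(2c_1/\theta)^{1/m}\Phi^2$ and $\nu=\min\{\ell,c_1\Phi^{2m}/2\}$. For all large $t$ we have $c_1\langle\|\Delta\|^{2m}\rangle_t\le\nu$. On any sufficiently late interval $[t_1,t_2]$ where $U\ge\ell$, it follows that

$$
U(t_2)-U(t_1)\le\nu(t_2-t_1+1)-2\nu(t_2-t_1)=\nu-\nu(t_2-t_1).
$$

So $U\le\ell$ at some late time, and $U\le2\ell$ afterwards. This gives $\|z\|\le2\sqrt\ell=:c_0\Phi$.

If $c_0\Phi<1$, then $\sigma$ is eventually constant, and from then on

$$\dot W_i=s_i\dot v_i+(v_i-v_i^*)z_i'\le C-\hat k_is_i\psi_i .$$

By Lemma 1 and compactness, there is $\lambda>0$ such that $W_i>\lambda$ whenever $|s_i|\ge\Phi$. Also, $W_i\ge\lambda$ implies $|s_i|\ge c$, and hence $s_i\psi_i\ge c$.

Suppose that $\hat k_i\to\infty$. Then, at late times, $\dot W_i\le-1$ wherever $W_i\ge\lambda$. Eventually $W_i\le\lambda$, so $\Delta_i=0$ and $\hat k_i$ is constant, a contradiction. Each $\hat k_i$ is therefore bounded and, being monotone, converges. ∎

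## V. Counterexamples and discussion

In this section the reference is constant and the model is exact. A prescribed $\delta$ is then produced by the external force $M_0\delta$. Any bounded $\delta$ satisfies Assumption 1, also in the strict form of [1], for all sufficiently large $k_i$.

**Proposition 1.** *For every $\Phi>0$ and every tuning, there is a constant disturbance for which (2) has an equilibrium with $e\ne0$ and $\epsilon\ne0$. For every $\Phi\ge0$, the estimation errors $k_i-\hat k_i$ need not tend to zero.*

*Proof.* Start at rest with $0<|z_i|<\min\{\Phi,\frac12\}$ for all $i$, and let $\delta=\hat K(0)z/\Phi$. Then $\rho=1$, $\psi=z/\Phi$ and $\Delta=\xi=b=h=0$, so both right sides of (2) vanish.

For the second assertion take $z=v=\delta=0$. The gains keep their arbitrary initial values, while every $k_i>0$ is admissible. ∎

For example, with the parameters of [1], the disturbance $\delta_i=5\cdot10^{-8}$ holds the errors at $z_i=5\cdot10^{-4}$ forever. Proposition 1 also shows that the order $\Phi$ in Theorem 2 is optimal as $\Phi\to0$.

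The examples locate two gaps in the proof of [1]. Its reaching argument concerns $\Delta=0$, whereas its sliding-phase theorems require $s=0$. In addition, its nonincreasing Lyapunov function bounds the estimation error but does not force it to vanish.

**Proposition 2.** *Let $\Phi=0$ and $2\beta\ge2-1/a$. For every initial gain, there are a bounded disturbance and a solution of (2) with $e\ne0$ at arbitrarily late times.*

*Proof.* Keep all channels at zero except one joint, whose index is omitted. The motion is prescribed first, and $\delta$ is then obtained from (2). On this channel $\dot s=aw(\dot v+b)$, and $h=K_1s^{2\beta-1}/w$ when $s>0$.

For $0<\tau\le1$, an excursion from the origin is built in two parts. On $[0,\tau]$ let $z=t^2/2$ and $v=t$. Then $s\le Ct^a$, and the hypothesis on $\beta$ gives

$$0\le h\le Ct^{a(2\beta-1)-(a-1)}\le C.$$

So $\dot v+b+h$ is bounded, uniformly in $\tau$.

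After time $\tau$, let $\dot s=-aK_1s^{2\beta-1}$ until $s$ vanishes, and let $s=0$ afterwards. Throughout this part, let $\dot z=v=(\Gamma(s-z))^{1/a}$. Both $s$ and $z$ stay in $[0,s(\tau)]$. Since $2\beta-1<1$ and $1/a<1$, both reach zero and remain there, within a time that tends to zero with $\tau$.

While $s>0$, the function $s-z$ has negative derivative at each of its zeros, so $v$ vanishes at most once. Apart from finitely many instants, the second part therefore satisfies $\dot v+b+h=0$. The continuous function $v$ is $C^1$ off a finite set, with $\dot v\le-b$ bounded above, so it is absolutely continuous.

Now start an excursion of duration at most $2^{-j}$ at each time $j=1,2,\dots$. The rate $\dot{\hat k}$ is uniformly bounded and vanishes between excursions, so $\hat k$ is bounded. Hence

$$\delta=(\dot v+b+h)+\rho\hat k\operatorname{sgn}s+K_2s^\mu$$

is bounded, and it produces the prescribed motion. ∎

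Together with Theorem 1, these propositions determine when the tracking claim of [1] is true. Under Assumptions 1 and 2, *the errors vanish in finite time for every admissible disturbance and every solution if and only if $\Phi=0$ and (E) holds.*

Some limits of the positive results should be kept in mind. They give no explicit settling time. They concern ideal actuators, since $h$ is unbounded, and under (E) it is this term that overcomes an underestimated disturbance. Finally, the requirement that $h$ be defined almost everywhere matters. If a trajectory could remain in the set $\{\xi=0,\ \Delta\ne0\}$ with $h=0$, every rest configuration would be an equilibrium for a suitable constant disturbance.

## VI. Conclusion

The convergence theorem of [1] fails as stated, both for the tracking errors and for the gains. For bounded reference velocities and solutions as defined in Section III, the published controller reaches an accuracy of the order of its boundary layer in finite time. Without the layer, exact finite-time convergence holds from any initial gain under a sharp condition on the exponents. Both results follow from the identity (3) and the inequality (5), which treat translation, attitude and joint motion together.
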